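# When Do Local Linear Conditional Quantiles Cross? A Limit Law and Sharp Grid Thresholds at Interior Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how often the local linear estimator of a conditional quantile process decreases in the quantile index at a fixed interior point. We assume i.i.d. data with $d$ covariates, a smooth design density and quantile function, a compact range of quantiles, and a continuous symmetric kernel of Epanechnikov type. The bandwidths are deterministic, at most of MSE-optimal order, and may vary smoothly across quantiles. When the design density has zero gradient at the point, the downward jumps of the entire process converge to a Cox process that does not depend on the conditional distribution of the response. With a common bandwidth $h$, their number is asymptotically negative binomial. We also derive the corresponding law on equally spaced grids and find the spacing at which monotonicity constraints begin to bind. This spacing is $dK(0)/\{nh^df_X(x)\}$ under a zero gradient or polynomial undersmoothing. It rises to $(d+1)K(0)/\{nh^df_X(x)\}$ under a nonzero gradient and a bandwidth of optimal order.

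**Keywords:** nonparametric quantile regression, quantile crossing, monotonicity constraint, Cox process, regression rank scores.

## 1 Introduction

Conditional quantiles estimated one level at a time need not be ordered. Remedies include those of He (1997), Bondell, Reich and Wang (2010) and Chernozhukov, Fernández-Val and Galichon (2010). For the local linear estimator of Fan, Hu and Truong (1994) and Yu and Jones (1998), Qu and Yoon (2011) proposed fitting $m$ quantiles jointly, with ordered intercepts and quantile-dependent bandwidths. Their limit theory uses the fact that the constraints are asymptotically inactive when $m=o((nh^d)^{1/2})$.

Their simulations contain an observation that this theory does not explain. With 30 quantiles and 250 observations, crossing occurs in 72 to 91 percent of samples near the boundary, but in at most 8 percent at the center of the design. In the nonlinear models, that grid has more points than the effective sample size $nh^d$. This raises a question: at an interior point, does the estimator cross at all, even when every quantile is computed?

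We obtain three sets of results, under the smoothness, kernel and bandwidth conditions of Section 4.

First, we derive the limit law of the downward jumps. Where the design density has zero gradient, their number is bounded in probability, and the probability that the whole estimate is monotone converges to a constant strictly between zero and one. For one covariate, the Epanechnikov kernel, a common bandwidth and the range $[0.2,0.8]$, the constant is about $0.916$. With a nonzero gradient and $nh^{d+2}\to\infty$, the number of downward jumps grows in proportion to $nh^{d+2}$, with an explicit constant.

Second, we identify the effect of letting the bandwidth depend on the quantile. The crossing intensity becomes proportional to the squared norm of a Gaussian process that involves the derivative of the bandwidth.

Third, we locate the grid spacing at which the constraints begin to bind. The critical number of quantiles is of exact order $nh^d$, with no logarithmic factor. We determine its constant under a zero gradient, under polynomial undersmoothing, and at the optimal bandwidth rate.

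The closest earlier work concerns linear quantile regression. Bassett and Koenker (1982) showed that the fitted process is monotone at the design centroid. Neocleous and Portnoy (2008) proved asymptotic monotonicity after interpolation on grids coarser than $n^{-1/2}$. Portnoy (1991) bounded the number of breakpoints by $O_p(n\log n)$. Portnoy (2012) obtained a normal approximation for two regression quantiles at levels $n^{-b}$ apart, with $b<1$. These results do not describe crossing at spacings of order $1/n$, where single observations decide the outcome. To our knowledge, the limit law and the thresholds below are new.

Several ingredients are borrowed. The pivots are those of parametric linear programming (Koenker and d'Orey, 1987), and the dual variables are the rank scores of Gutenbrunner and Jurečková (1992), up to reflection. The asymptotic law of the exactly fitted design points was studied by Knight (2008). Our Lemma B.2 starts from the finite-sample density argument of Koenker and Bassett (1978). It follows Portnoy (2012) in using a Cramér condition, a small smoothing perturbation and the Cauchy–Binet formula.

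Section 2 defines the crossing counts and Section 3 gives a finite-sample identity. Section 4 states the limit law and Section 5 the thresholds. Section 6 returns to the simulation evidence and Section 7 concludes. Appendix A proves the main results, using the lemmas in Appendix B.

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the Lebesgue measure or the cardinality of a set, and $a_+=\max(a,0)$. A prime denotes a transpose and a dot denotes a derivative in the quantile index. The first unit vector is $\iota$.

## 2 The issue of interest

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. in $\mathbb R^d\times\mathbb R$, with design density $f_X$ and conditional quantile function $Q(\tau|\cdot)$. Fix a point $x$ and a compact interval $\mathcal T\subset(0,1)$ of positive length. The bandwidth at level $\tau$ is $h_{n,\tau}=c(\tau)h_n$. Put

$$N=nh_n^df_X(x),\qquad p=d+1,\qquad u_i=\frac{x_i-x}{h_n},\qquad z(u)=(1,u')',\qquad z_i=z(u_i),$$

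$$w(\tau,u)=c(\tau)^{-d}K(u/c(\tau)),\qquad w_i(\tau)=w(\tau,u_i),\qquad v_i(\tau)=w_i(\tau)z_i.$$

The local linear estimator $\hat\alpha(\tau)$ of $Q(\tau|x)$ is the first coordinate of a solution of

$$\min_{b\in\mathbb R^p}\sum_i w_i(\tau)\rho_\tau(y_i-z_i'b),\qquad \rho_\tau(r)=r\{\tau-1(r<0)\}.\tag{1}$$

If there are several solutions, we take the smallest intercept.

Let $\tau_1<\dots<\tau_m$ be an equally spaced grid spanning $\mathcal T$, with spacing $\Delta$, and set $\ell_n=N\Delta$. Let $\Xi_n$ be the point process of those $\tau_j$ for which

$$\hat\alpha(\tau_{j+1})<\hat\alpha(\tau_j).$$

We call each such event a *violation* and write $V_n$ for their number. The unconstrained estimates satisfy the constraints of Qu and Yoon (2011) exactly when $V_n=0$.

We also allow $m=\infty$. In that case $\ell_n=0$, and $\Xi_n$ records the downward jumps of $\hat\alpha$ on $\mathcal T$. Lemma B.4 shows that $\hat\alpha$ is a step function with probability tending to one.

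## 3 The effective centroid

Call $(b,s)$ an *optimal pair* at level $t$ if

$$\sum_i v_i(t)(t-s_i)=0,\tag{2}$$

where $s_i\in[0,1]$, with $s_i=1$ when $y_i<z_i'b$ and $s_i=0$ when $y_i>z_i'b$. A vector $b$ solves (1) if and only if it belongs to such a pair. Define

$$D(r,s)=\sum_i\{v_i(r)+\dot v_i(r)(r-s_i)\}.$$

Let $(b,s)$ and $(b^*,s^*)$ be optimal at $t$ and $\tau$, and let $\eta=b^*-b$. For Lipschitz weights, the two versions of (2) give

$$\sum_i v_i(\tau)(s_i^*-s_i)=\int_t^\tau D(r,s)\,dr.\tag{3}$$

Since $(s_i^*-s_i)z_i'\eta\ge0$ for every $i$, it follows that

$$0\le\sum_i w_i(\tau)\,|s_i^*-s_i|\,|z_i'\eta|=\eta'\int_t^\tau D(r,s)\,dr.\tag{4}$$

With a common bandwidth, $D$ is proportional to $z(\cdot)$ evaluated at the kernel-weighted centroid of the $u_i$. Then (4) is the monotonicity property of Bassett and Koenker (1982). With a varying bandwidth, $D$ defines an *effective centroid* that moves with the quantile.

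At a jump, the fitted plane rotates about $d$ observations and rises at the effective centroid. It falls at $x$ only if the hyperplane through those $d$ design points separates $x$ from that centroid. At an interior point the two are close, so such jumps are rare.

## 4 Asymptotic properties

**Assumption 1** $f_X$ is positive and twice continuously differentiable in a neighborhood of $x$.

**Assumption 2** $Q$ is three times continuously differentiable in a neighborhood of $\mathcal T\times\{x\}$, with $\partial Q/\partial\tau>0$ there.

**Assumption 3** $K$ is a Lipschitz probability density on $\mathbb R^d$. It is maximal at zero and invariant under permutations and sign changes of the coordinates. Its support $\mathcal C$ is compact and convex. On $\mathcal C$, $K$ agrees with a twice continuously differentiable function, and $K(u)\ge C^{-1}\operatorname{dist}(u,\partial\mathcal C)^q$ for some $C,q\ge1$.

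**Assumption 4** $c$ is positive and twice continuously differentiable on $\mathcal T$. The sequence $h_n$ is deterministic, with $h_n=O(n^{-1/(4+d)})$ and $nh_n^d\to\infty$.

Assumption 3 covers the product and radial Epanechnikov, biweight and triweight kernels. It excludes the uniform kernel. Assumption 4 covers the bandwidth profile of Yu and Jones (1998).

Let $\mu_2$ and $\nu$ be defined by $\int uu'K=\mu_2I_d$ and $\int uu'K^2=\nu I_d$. Put

$$\theta_n=\sqrt N\,h_n\nabla\log f_X(x),\qquad K^\circ(u)=(d+2)K(u)+u'\nabla K(u).$$

The limit law has two ingredients. The first describes the effective centroid. For $\theta\in\mathbb R^d$ and a Gaussian white noise $W$ on $\mathbb R^d\times[0,1]$, write $c=c(\tau)$ and define

$$Z(\tau)=\mu_2c^{1+d/2}\theta+c^{-d/2}\iint\frac uc\left[K\Big(\frac uc\Big)-\frac{\dot c}{c}K^\circ\Big(\frac uc\Big)\{\tau-1(r\le\tau)\}\right]W(du,dr).\tag{5}$$

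The second is a constant determined by the kernel:

$$\gamma(\ell)=\frac1{4d\,d!\,\mu_2^d}\int_{S^{d-1}}\left(\int_{\mathcal C}|\omega'u|\,du\right)\int_{(\omega^\perp)^d}\Upsilon^3\prod_{j=1}^d\{K(u_j)-\ell|\lambda_j|\}_+\,du_1\cdots du_d\,d\omega.\tag{6}$$

Here $d\omega$ is surface measure, $\Upsilon$ is $(d-1)!$ times the volume of the simplex with vertices $u_1,\dots,u_d\in\omega^\perp$, and the $\lambda_j$ are the barycentric coordinates of the origin in that simplex. For $d=1$, the sphere consists of two points and the integral over $(\omega^\perp)^d$ equals $\{K(0)-\ell\}_+$.

Some $|\lambda_j|$ is always at least $1/d$, and all of them equal $1/d$ for a small regular simplex centered at zero. Hence

$$\gamma(\ell)>0\quad\text{if and only if}\quad\ell<dK(0).\tag{7}$$

**Theorem 1 (Limit law of the crossings)** *Let Assumptions 1–4 hold and let $\ell_n\to\ell\in[0,\infty)$. The case $m=\infty$ is included.*

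1. *If $\theta_n\to\theta\in\mathbb R^d$, then $\Xi_n$ converges in distribution to a point process on $\mathcal T$ which, conditionally on $Z$, is Poisson with intensity*
$$\gamma\big(\ell c(\tau)^d\big)\,\|Z(\tau)\|^2.$$
*In particular,*
$$P(V_n=0)\to E\exp\left\{-\int_{\mathcal T}\gamma\big(\ell c(\tau)^d\big)\|Z(\tau)\|^2d\tau\right\}.$$

2. *If $\|\theta_n\|\to\infty$, then*
$$\frac{V_n}{\|\theta_n\|^2}\to_p\mu_2^2\int_{\mathcal T}c(\tau)^{d+2}\,\gamma\big(\ell c(\tau)^d\big)\,d\tau.$$

**Corollary 1 (Common bandwidth)** *Under the conditions of Theorem 1(1) with $c\equiv1$, put $\Gamma=|\mathcal T|\gamma(\ell)$. For $0\le r\le1$,*

$$Er^{V_n}\to\{1+2\nu\Gamma(1-r)\}^{-d/2}\exp\left\{-\frac{\Gamma(1-r)\mu_2^2\|\theta\|^2}{1+2\nu\Gamma(1-r)}\right\}.$$

*When $\theta=0$, the limit is negative binomial with shape parameter $d/2$.*

**Example 1** Take $d=1$, the Epanechnikov kernel, a common bandwidth and $\nabla f_X(x)=0$. Then $\mu_2=1/5$, $\nu=3/35$ and $\gamma(\ell)=\frac52(\frac34-\ell)_+$. Therefore

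$$P(V_n=0)\to\left\{1+\tfrac37|\mathcal T|\left(\tfrac34-\ell\right)_+\right\}^{-1/2}.$$

The entire process is monotone with limiting probability $(1+9|\mathcal T|/28)^{-1/2}$.

**Remark 1** The limits involve neither the conditional density nor the curvature of $Q$. They do involve the gradient of the design density, which is absent from the first-order bias and variance of the estimator.

**Remark 2** When $\theta=0$ and $m=\infty$, the limit law has mean

$$\gamma(0)\int_{\mathcal T}\left\{d\nu+\tau(1-\tau)\frac{\dot c(\tau)^2}{c(\tau)^2}\int\|u\|^2K^\circ(u)^2du\right\}d\tau.$$

Every nonconstant bandwidth profile therefore raises this mean.

## 5 Grid selection

Theorem 1 and (7) suggest a threshold at $dK(0)$. However, Theorem 1(2) shows only that $V_n=o_p(\|\theta_n\|^2)$ beyond that value. At the optimal bandwidth rate, a rarer mechanism survives and moves the threshold. Put

$$\underline\ell_n=\Delta\,nf_X(x)\min_{\tau\in\mathcal T}h_{n,\tau}^d.$$

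**Theorem 2 (Sharp thresholds)** *Let Assumptions 1–4 hold, and define $\ell^*$ in the following two cases.*

*(a) If $\nabla f_X(x)=0$, or if $Nh_n^4=O(N^{-\beta_0})$ for some $\beta_0>0$, let $\ell^*=dK(0)$.*

*(b) If $\nabla f_X(x)\ne0$ and $h_n\asymp n^{-1/(4+d)}$, let $\ell^*=(d+1)K(0)$.*

*In either case:*

1. *If $\liminf\underline\ell_n>\ell^*$, then $P(V_n>0)\to0$.*
2. *If $\limsup\underline\ell_n<\ell^*$, then $\liminf P(V_n>0)>0$.*

*The first conclusion holds with $\ell^*=(d+1)K(0)$ under Assumptions 1–4 alone.*

**Remark 3** The constants have a simple interpretation. Take $c\equiv1$. By (3), the weighted dual variables must increase by about $\ell_n$ across a grid cell, and each observation can supply at most $K(0)$. By (4), a violation requires nearly all of this increase to come from observations near a single hyperplane through $x$. Ordinarily at most $d$ such observations are close enough to the fit. In case (b), configurations with $d+1$ of them occur with nonvanishing probability.

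**Remark 4** Under Assumptions 1–4, the constraints are inactive with probability tending to one whenever, for some fixed $\epsilon>0$,

$$m-1\le(1-\epsilon)\,\frac{|\mathcal T|\,nf_X(x)\min_\tau h_{n,\tau}^d}{(d+1)K(0)}.$$

This raises the order $(nh_n^d)^{1/2}$ of Qu and Yoon (2011) to $nh_n^d$. Theorem 1 shows that no larger order is possible.

## 6 Connection to the simulation evidence

The experiments of Qu and Yoon (2011) use a uniform design with $d=2$, so that $\theta=0$. For the product Epanechnikov kernel, the threshold is $2K(0)=9/8$. The table lists five of their configurations in which the window, at the mean bandwidth for the median, lies inside the design. Bandwidths and frequencies come from their Tables 1–3, and $\ell_n$ is computed with $\Delta=0.6/29$.

| Model | $x$ | $n$ | Mean bandwidth | $\ell_n$ | Crossing frequency |
|---|---|---|---|---|---|
| 2 | (0.75, 0.75) | 250 | 0.239 | 0.30 | 0.114 |
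| 3 | (0.5, 0.5) | 250 | 0.252 | 0.33 | 0.080 |
| 2 | (0.5, 0.5) | 250 | 0.287 | 0.43 | 0.050 |
| 3 | (0.5, 0.5) | 500 | 0.229 | 0.54 | 0.014 |
| 2 | (0.5, 0.5) | 500 | 0.252 | 0.66 | 0.006 |

Across models and sample sizes, the frequencies decrease in $\ell_n$, as Theorem 1 predicts. The comparison is only qualitative, because $N$ is between 14 and 32 and the bandwidths were selected from the data.

## 7 Conclusion

At an interior point, crossing of local linear quantile estimates is governed by the small displacement of an effective centroid. This leads to a Cox limit law and to grid thresholds with explicit constants.

We have not treated boundary points, discontinuous kernels or data-driven bandwidths. When $\nabla f_X(x)\neq0$ and $Nh_n^4$ tends to zero more slowly than every negative power of $N$, our theorems place the threshold only between $dK(0)$ and $(d+1)K(0)$.

## References

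Bassett, G. and R. Koenker (1982). An empirical quantile function for linear models with iid errors. *Journal of the American Statistical Association* 77, 407–415.

Bondell, H. D., B. J. Reich and H. Wang (2010). Noncrossing quantile regression curve estimation. *Biometrika* 97, 825–838.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2010). Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

Fan, J., T.-C. Hu and Y. K. Truong (1994). Robust non-parametric function estimation. *Scandinavian Journal of Statistics* 21, 433–446.

Gutenbrunner, C. and J. Jurečková (1992). Regression rank scores and regression quantiles. *Annals of Statistics* 20, 305–330.

He, X. (1997). Quantile curves without crossing. *The American Statistician* 51, 186–192.

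Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Knight, K. (2008). Asymptotics of the regression quantile basic solution under misspecification. *Applications of Mathematics* 53, 223–234.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

Koenker, R. and V. d'Orey (1987). Computing regression quantiles. *Applied Statistics* 36, 383–393.

Neocleous, T. and S. Portnoy (2008). On monotonicity of regression quantile functions. *Statistics and Probability Letters* 78, 1226–1229.

Portnoy, S. (1991). Asymptotic behavior of the number of regression quantile breakpoints. *SIAM Journal on Scientific and Statistical Computing* 12, 867–883.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics* 40, 1714–1736.

Qu, Z. and J. Yoon (2011). Nonparametric estimation and inference on conditional quantile processes. Working paper, version of June 17. A revised version appeared in *Journal of Econometrics* 185 (2015), 1–19.

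Schneider, R. and W. Weil (2008). *Stochastic and Integral Geometry*. Springer.

Yu, K. and M. C. Jones (1998). Local linear quantile regression. *Journal of the American Statistical Association* 93, 228–237.

## Appendix A. Proof of Main Results

The following notation is used in both appendices.

**Conventions.** $C$ denotes a constant and $L$ a constant times a power of $\log N$. Both may change from line to line. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. All bounds are uniform over levels and index sets, and residuals are measured in absolute value.

Represent $y_i=Q(U_i|x_i)$, where the *ranks* $U_i$ are uniform and independent of the covariates. Fix a ball $\mathcal W$ containing every $c(\tau)\mathcal C$, and discard the observations with $u_i\notin\mathcal W$. The remaining $u_i$ have intensity $N\varphi_n(u)$, where $\varphi_n(u)=f_X(x+h_nu)/f_X(x)=1+O(h_n)$. Put

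$$\varepsilon=(1+\|\theta_n\|)N^{-1/2},\qquad\delta=N^{-1/4},\qquad f_t=\{\partial Q(t|x)/\partial t\}^{-1},$$

$$b^0(t)=\big(Q(t|x),\,h_n\nabla_xQ(t|x)'\big)',\qquad\mathcal B(t)=\{b:\|b-b^0(t)\|\le N^{-1/2}\log^2N\}.$$

Assumption 4 gives $h_n=O(N^{-1/4})$, so $N^{-1/2}\le\varepsilon\le CN^{-1/4}$. Almost surely, any $p$ of the $z_i$ are linearly independent, and no $b\in\bigcup_t\mathcal B(t)$ fits more than $p$ observations exactly.

**Blocks.** Partition the line into left-open intervals of length $\delta$. A *block* $B$ consists of the observations whose ranks lie in one interval. Its *core* is that interval with length $\delta/\log N$ removed at each end. We also use a second partition, shifted by $\delta/2$. A level $t$ is assigned to the first partition if it lies in one of its cores, and to the second otherwise. Thus $t$ always lies in the core of a block $B$, whose interval has left endpoint $t_B$, say.

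Let $\mathcal F$ be the $\sigma$-field generated by the covariates and the block memberships in the partition assigned to $t$. For $b\in\mathcal B(t)$,

$$|F_{Y|X}(z_i'b|x_i)-t|\le LN^{-1/2}=o(\delta/\log N).$$

Hence every observation outside $B$ has residual exceeding $N^{-1/2}$, and $\mathcal F$ determines on which side of the fit it lies.

**Centroids.** Let $\chi_i(t)=\{\dot w_i(t)-2w_i(t)\dot c(t)/c(t)\}u_i$, and define

$$\tilde u(t)=N^{-1}\sum_i\big[w_i(t)u_i+\chi_i(t)\{t-1(U_i\le t)\}\big],\qquad u^0(t)=\mu_2c(t)^2\theta_n/\sqrt N.$$

Define $\bar u(t)$ like $\tilde u(t)$, with $t_B-1(U_i\le t_B)$ inside the braces. It is $\mathcal F$-measurable.

**Bases.** A *basis* at $t$ is a set $H$ of $p$ observations with positive weights. Its design matrix is $z_H$ and its exact fit is $b_H$. For a set $J$ of $d$ observations, let $\psi_J(u)=\det(z(u),z_J)$. Given $k\in H$, we write $J=H\setminus\{k\}$ and $\lambda_k(u)=\psi_J(u)/\psi_J(u_k)$. These are the barycentric coordinates relative to $H$.

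Let $O_{t,H}(\mathcal A)$ be the event that $b_H\in\mathcal B(t)$ and that $b_H$ belongs to an optimal pair at $t$ with $s_H\in\mathcal A$. On this event put $g_k=w_k(t)\min(s_k,1-s_k)$, and define $s_H(\tau)$ by

$$\sum_{k\in H}v_k(\tau)\{s_k(\tau)-s_k\}=\int_t^\tau D(r,s)\,dr.\tag{A.1}$$

For an index $k$ and an endpoint $\sigma\in\{0,1\}$, put $e(\tau)=w_k(\tau)\{s_k(\tau)-\sigma\}$. Let $\Omega$ and $\varrho_t$ be as in Lemma B.1. On $\Omega$, Cramer's rule gives, for almost every $\tau$ with $|\tau-t|\le N^{-3/4}$,

$$\psi_J(u_k)\,\dot e(\tau)=N\{\varrho_t\psi_J(\bar u(t))+O(LN^{-5/8})\}.\tag{A.2}$$

Finally, write $u_j=u_j^\perp+a\omega$ for $j\in J$, with $a>0$, $\omega\in S^{d-1}$ and $u_j^\perp\in\omega^\perp$. The affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2) and the formula for the volume of a simplex give

$$du_J=\Upsilon\,du_J^\perp\,da\,d\omega,\qquad\psi_J(u)=\pm\Upsilon\,(\omega'u-a).\tag{A.3}$$

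### Proof of Theorem 1

The proof has five steps. Steps 1 and 2 replace violations by explicit events concerning a basis and its dual variables. Step 3 computes their conditional intensity, Step 4 finds its limit, and Step 5 gives the Poisson approximation.

Take $A$ from Lemma B.4. A grid with spacing $O(N^{-A})$ has a subgrid with spacings of exact order $N^{-A}$. By that lemma, with probability tending to one, its violations correspond one-to-one to the downward jumps of $\hat\alpha$, with displacement $O(N^{-A})$. It therefore suffices to treat $\Delta\ge N^{-A}$.

Refine the grid to an equally spaced *fine grid* with spacing $\Delta_0\asymp N^{-A}$. For a fine cell $[t,t+\Delta_0]$, let $[\tau_-,\tau_+]$ be the original cell containing it.

**Step 1: signals and regularity.** Consider a triple $(t,H,k)$ for which $t$ is a fine grid point and $O_{t,H}((0,1)^p)$ occurs. Put

$$M=\frac{g_k|\det z_H|}{N\Delta_0},\qquad s_j^\pm=s_j+\frac{N(\tau_\pm-t)\lambda_j(0)}{w_j(t)}\quad(j\in J).$$

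The triple is a *candidate* if $|\psi_J(0)|$ and $M$ are both at most $\varepsilon\log^2N$. It is a *signal* if

$$\psi_J(0)\psi_J(\bar u(t))<0\qquad\text{and}\qquad s_k+N\Delta_0\lambda_k(\bar u(t))/w_k(t)\notin(0,1).$$

A signal is *retained* if every $s_j^\pm$ lies in $(0,1)$.

On $\Omega$ we have $\|\bar u(t)\|\le C\varepsilon\log N$, so every signal is a candidate. By Lemma B.4, with probability tending to one, every downward jump also arises from a candidate.

Let $a_1=1/\{16(q+3)\}$, $\kappa=N^{-a_1}$ and $a_2=a_1\beta/(4p)$, with $\beta$ from Lemma B.5. The *neighbors* of a candidate are the observations whose residual at $b_H$ is at most $N^{2a_2-1}$. The candidate is *regular* if the following hold.

- **(R1)** Its neighbors are $\kappa$-generic, as defined before Lemma B.3.
- **(R2)** Every $d$-subset $J^*\ne J$ of the neighbors has $|\psi_{J^*}(0)|\ge\kappa$, and every residual outside $H$ is at least $\kappa/N$.
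- **(R3)** For $j\in J$, the numbers $s_j,s_j^-,s_j^+$ are at distance at least $\kappa$ from $\{0,1\}$.
- **(R4)** $M$ is at distance at least $\kappa\varepsilon$ from both $0$ and $|\psi_J(\bar u(t))|$.

We bound the expected number of irregular candidates by (B.3). The restriction on $M$ contributes a factor $LN\Delta_0\varepsilon$. The restriction on $\psi_J(0)$ contributes $L\varepsilon$, by Lemma B.5. A failure of (R3), of (R4), or of the residual condition contributes a further factor $C\kappa$. Any other failure involves at most $p$ additional observations and contributes $CN^{2pa_2}\kappa^\beta$, again by Lemma B.5. Summing over the fine grid gives

$$E\#\{\text{irregular candidates}\}\le LN^{-a_1\beta/2}N\varepsilon^2=o(N\varepsilon^2).\tag{A.4}$$

**Step 2: consequences of regularity.** We prove three claims on $\Omega$. Let $\sigma$ be the endpoint nearest to $s_k$.

*(i) For a regular candidate, $\hat\alpha$ decreases across the fine cell if and only if the candidate is a signal.*

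We have $|\psi_J(u_k)e(t)|=N\Delta_0M$ and $LN^{-5/8}=o(\kappa\varepsilon)$. By (A.2) and (R4), $e$ changes sign across the cell exactly when the second signal condition holds. In that case Lemma B.3 moves the solution to $b^+$, and the intercept change has the sign of $\lambda_k(\bar u(t))\lambda_k(0)$. Otherwise the solution remains $b_H$. Note also that a regular signal has $|\psi_J(\bar u(t))|\ge\kappa\varepsilon$.

*(ii) For a regular signal, $[\tau_-,\tau_+]$ has a violation if and only if the signal is retained.*

By (A.2) and (R1), $s_j(\tau_\pm)=s_j^\pm+o(\kappa)$ for $j\in J$. Moreover, $e$ is strictly monotone on the original cell, with $|e|\le L\varepsilon/\kappa$. If the signal is retained, Lemma B.3 gives the solutions $b_H$ at $\tau_-$ and $b^+$ at $\tau_+$. This is a violation.

Conversely, suppose there is a violation. Let $\eta^\pm$ be the solutions at $\tau_\pm$ minus $b_H$, with intercepts $\eta_0^\pm$. Lemma B.1 gives $\|\eta^\pm\|\le L/N$, and then (4) gives $\pm\eta_0^\pm\ge-L\varepsilon/N$. Since $\eta_0^+<\eta_0^-$, both intercepts are $O(L\varepsilon/N)$. The sum in (4) is therefore $O(L\varepsilon/N)$ at both ends of the cell.

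Let $s^*$ be the dual vector at either end. If $i\notin H$ and $s_i^*\ne s_i$, then $|z_i'\eta^\pm|\ge\kappa/N$ by (R2). Hence

$$\sum_{i\notin H}w_i(\tau_\pm)|s_i^*-s_i|\le L\varepsilon/\kappa.$$

Solving (3) for the coordinates in $H$ gives $s_j^*=s_j(\tau_\pm)+O(L\varepsilon\kappa^{-q-2})=s_j^\pm+o(\kappa)$. Since $s_j^*\in[0,1]$, condition (R3) forces $s_j^\pm\in(0,1)$.

*(iii) Distinct regular signals are more than $N^{a_2-1}$ apart.*

Suppose they occur at levels $t\le t_2\le t+N^{a_2-1}$. By Lemma B.1, the second basis consists of neighbors of the first. By (R2), the two signals have the same $J$. This excludes $t_2=t$, since the basis at $t$ is unique.

The solutions at $t$, $t+\Delta_0$, $t_2$ and $t_2+\Delta_0$ all fit $J$. Write them as $b_H+r_i\eta$, where $z(u)'\eta=\pm\psi_J(u)$ and the sign makes $z(\bar u(t))'\eta\ge\kappa\varepsilon$. Lemma B.1 gives $\eta'D>0$ throughout this range. By (4) and claim (i), $0=r_1<r_2\le r_3<r_4$.

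The observation $l$ that enters at the first pivot thus lies on opposite sides of the first and fourth fits. Applying (4) to these two fits and dividing by $r_4$ gives

$$C^{-1}\kappa^{q+1}\le w_l(t_2+\Delta_0)|\psi_J(u_l)|\le LN^{a_2}\varepsilon,$$

which is false for large $n$.

By (i)–(iii) and (A.4), violations and regular retained signals correspond one-to-one, apart from $o_p(N\varepsilon^2)$ points. Corresponding locations differ by $O(1/N)$.

**Step 3: the conditional intensity.** Given $\mathcal F$, a retained signal restricts $s_H$ to a rectangle. Its side lengths are

$$\min\{1,\,N\Delta_0|\lambda_k(\bar u(t))|/w_k(t)\}\qquad\text{and}\qquad\{1-\ell_n|\lambda_j(0)|/w_j(t)\}_+,\quad j\in J.$$

By Lemma B.2, the conditional expected number of retained signals at $t$ is, up to a negligible error,

$$\frac{(1+o(1))\,N\Delta_0}{d!\,\mu_2^d\,c(t)^{2d}(N\delta)^p}\sum\Phi_t(u_J,u_k;\bar u(t)).$$

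The sum runs over ordered $p$-tuples of distinct observations in $B$, and

$$\Phi_t(u_J,u_k;\upsilon)=|\psi_J(u_k)|\min\left\{\frac{w_k(t)|\psi_J(u_k)|}{N\Delta_0},\ \big[-\psi_J(\upsilon)\operatorname{sgn}\psi_J(0)\big]_+\right\}\prod_{j\in J}\{w_j(t)-\ell_n|\lambda_j(0)|\}_+.$$

For fixed $\|\upsilon\|\le L\varepsilon$, this function is bounded by $L\varepsilon$ and supported on a set of measure at most $L\varepsilon$. Given the size of $B$, which is $N\delta|\mathcal W|(1+o(1))$, its design points are i.i.d. with density $(1+o(1))/|\mathcal W|$. Bernstein's inequality holds for U-statistics of order $p$, with the sample size divided by $p$ (Hoeffding, 1963, Section 5). Outside a negligible event it gives

$$(N\delta)^{-p}\sum\Phi_t=(1+o(1))\int\Phi_t+O\{L\varepsilon^2(N\delta\varepsilon)^{-1/2}\}.$$

The last term is $o(\varepsilon^2)$, because $N\delta\varepsilon\ge N^{1/4}$. Since $\Phi_t$ is Lipschitz in $\upsilon$, a net of polynomial size makes the estimate uniform in $\upsilon$ and over the fine grid. We may therefore take $\upsilon=\bar u(t)$.

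To evaluate the integral, first suppose $c(t)=1$. Apply (A.3) and rescale $a$ by $\|\upsilon\|$. For almost every $u_k\in\mathcal C$, the minimum eventually equals $\Upsilon(\omega'\upsilon-a)_+$, and for $u_k\notin\mathcal C$ it is zero. The $\lambda_j(0)$ converge almost everywhere to the barycentric coordinates in (6). Also,

$$\int_0^\infty(\omega'\upsilon-a)_+\,da=\tfrac12(\omega'\upsilon)_+^2.$$

Let $I_\ell(\omega)$ be the integrand of the outer integral in (6), which is even in $\omega$. Dominated convergence gives

$$\int\Phi_t=\frac14\int(\omega'\upsilon)^2I_\ell(\omega)\,d\omega+o(\|\upsilon\|^2)=\{d!\,\mu_2^d\gamma(\ell)+o(1)\}\|\upsilon\|^2.$$

The second equality holds because $\int\omega\omega'I_\ell(\omega)d\omega$ commutes with signed permutations and is thus a multiple of the identity. For general $c=c(t)$, rescaling $u$ by $c$ replaces $\gamma(\ell)$ by $c^{3d-2}\gamma(\ell c^d)$. Uniformity follows by passing to subsequences along which $t$ and $\upsilon/\|\upsilon\|$ converge.

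Put $Z_n(\tau)=\sqrt N\,c(\tau)^{d/2-1}\tilde u(\tau)$. By Lemma B.1, the conditional expected number of retained signals at $t$ equals

$$\int_t^{t+\Delta_0}\Big[\{\gamma(\ell c(\tau)^d)+o(1)\}\|Z_n(\tau)\|^2+o(N\varepsilon^2)\Big]d\tau.\tag{A.5}$$

**Step 4: the limit of $Z_n$.** Differentiating the weight gives

$$\chi_i(\tau)=-(\dot c/c)\,c^{-d}K^\circ(u_i/c)\,u_i.$$

Expand $\varphi_n$ to second order. Its even terms integrate to zero against $w(\tau,u)u$, and $\sqrt Nh_n^2=O(1)$. Hence, uniformly in $\tau$,

$$EZ_n(\tau)=\mu_2c(\tau)^{1+d/2}\theta_n+o(1).$$

The process $Z_n$ is $N^{-1/2}\sum_i\phi(u_i,U_i)$, for a fixed bounded map $\phi$ into $L^2(\mathcal T;\mathbb R^d)$. Its centered coordinates in an orthonormal basis converge jointly to those of the stochastic integral in (5), by Lindeberg's theorem. The variance of each coordinate is at most twice the integral of the corresponding squared coordinate of $\phi$, and these bounds are summable. Thus $Z_n-EZ_n$ converges in distribution to $Z-EZ$ in $L^2$. In addition, $E\|Z_n(\tau)\|^2\le CN\varepsilon^2$.

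**Step 5: Poisson approximation.** Levels assigned to the second partition have total length $O(1/\log N)$. By (A.5), they contribute $o_p(N\varepsilon^2)$ retained signals. From now on we use the first partition.

Let $X_B$ be the number of regular retained signals in the core of $B$. It depends only on $\mathcal F$ and the ranks in $B$, so the $X_B$ are independent given $\mathcal F$. Outside a negligible event, (A.5), claim (iii) and Lemma B.2(3) give

$$E(X_B|\mathcal F)\le L\delta N\varepsilon^2,\qquad\sum_BE\{X_B(X_B-1)|\mathcal F\}\le L\delta(N\varepsilon^2)^2.\tag{A.6}$$

Suppose $\theta_n\to\theta$, so that $N\varepsilon^2=O(1)$. Let $\phi\ge0$ be continuous on $\mathcal T$, and let $\Lambda_B$ be the conditional expectation of $\sum(1-e^{-\phi(t)})$ over the signals counted by $X_B$. The conditional Laplace functional is

$$\prod_B\Big[1-\Lambda_B+O\big(E\{X_B(X_B-1)|\mathcal F\}\big)\Big]=\exp\Big(-\sum_B\Lambda_B\Big)+o_p(1).$$

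By (A.4) and (A.5),

$$\sum_B\Lambda_B=\int_{\mathcal T}(1-e^{-\phi(\tau)})\,\gamma(\ell c(\tau)^d)\,\|Z_n(\tau)\|^2d\tau+o_p(1).$$

Step 4 and bounded convergence give the Laplace functional of the stated Cox process. This proves part 1.

If $\|\theta_n\|\to\infty$, then $N\varepsilon^2\sim\|\theta_n\|^2$. By (A.4), (A.5) and Step 4, the conditional mean of $\sum_BX_B/\|\theta_n\|^2$ converges in probability to the constant in part 2. By (A.6), its conditional variance is $O_p(\|\theta_n\|^{-2}+L\delta)=o_p(1)$. ∎

### Proof of Corollary 1

When $c\equiv1$, $Z$ does not depend on $\tau$ and is normal with mean $\mu_2\theta$ and covariance $\nu I_d$. The limit is $E\exp\{-\Gamma(1-r)\|Z\|^2\}$, a Gaussian integral with the stated value. ∎

### Proof of Theorem 2

**Step 1: an upper bound.** Let $r\in\{d+1,d+2\}$ and suppose $\liminf\underline\ell_n>(r-1)K(0)$. We show that

$$P(V_n>0)\le LN\varepsilon^{2(r-d+1)}+o(1).\tag{A.7}$$

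By Lemma B.1, there is no violation on $\Omega$ once $\ell_n$ exceeds a sufficiently large power of $\log N$. We may therefore assume $C^{-1}\le\ell_n\le L$.

Fix a cell $[t,\tau]$. By Lemma B.2, outside a negligible event the solution at $t$ is unique and has a basis $H$. Suppose the cell has a violation, and use the notation of (3). On $\Omega$, we have $\|\eta\|\le L/N$ and $D=N\{\iota+O(L\varepsilon)\}$. Since the intercept $\eta_0$ is negative, (4) gives

$$|\eta_0|\le L\varepsilon\|\eta\|,\qquad\sum_iw_i(\tau)|s_i^*-s_i||z_i'\eta|\le L\varepsilon\|\eta\|.\tag{A.8}$$

Fix an $\varepsilon$-net of the unit sphere with $O(\varepsilon^{1-d})$ points. For some $\omega$ in the net, $z_i'\eta/\|\eta\|=\omega'u_i+O(L\varepsilon)$ for all $i$.

If $s_i^*\ne s_i$, the residual at $b_H$ is at most $|z_i'\eta|$, so there are at most $L$ such indices. The first coordinate of (3) is

$$\sum_iw_i(\tau)(s_i^*-s_i)=\ell_n(1+o(1)),$$

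and each term is at most $K(0)/\min c^d$. Hence there is a set $S$ of $r$ indices with $w_i(\tau)|s_i^*-s_i|\ge1/L$. By (A.8),

$$|\omega'u_i|\le L\varepsilon,\qquad|y_i-z_i'b_H|\le L\varepsilon/N\qquad(i\in S).$$

For each $k\in H$, either $z_k'\eta=0$ or $s_k^*\in\{0,1\}$. In both cases (A.8) gives $g_k|\omega'u_k|\le L\varepsilon$, using $|w_k(\tau)-w_k(t)|\le L/N$.

Now apply (B.3) for fixed $\omega$. Each member of $H$ contributes

$$\int_{\mathcal W}\min(1,L\varepsilon/|\omega'u|)\,du\le L\varepsilon,$$

and each member of $S\setminus H$ contributes $L\varepsilon^2$. If $H\not\subset S$, then $|S\setminus H|\ge r-d$. If $H\subset S$, then $|S\setminus H|=r-d-1$, but $\det(z_H)^2\le L\varepsilon^2$. Either way, the probability is at most $L\varepsilon^{p+2(r-d)}$. Summing over the net and over the $O(N)$ cells proves (A.7).

We always have $LN\varepsilon^6\to0$, and in case (a) also $LN\varepsilon^4\to0$. This proves conclusion 1 and the last sentence of the theorem.

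**Step 2: a configuration that forces a violation.** For conclusion 2, pass to a subsequence along which $\ell_n\to\ell$ and either $\theta_n$ converges or $\|\theta_n\|\to\infty$. If $\ell\min c^d<dK(0)$, the conclusion follows from Theorem 1 and (7).

It remains to treat case (b) with $dK(0)\le\ell\min c^d<(d+1)K(0)$. There are $\epsilon_0>0$ and an interval $\mathcal T_0\subset\mathcal T$ of positive length on which

$$d\le\ell/w(t,0)\le d+1-\epsilon_0.$$

In this case $\|u^0(t)\|\asymp\varepsilon\asymp N^{-1/4}$ and $\bar u(t)=u^0(t)+o(\varepsilon)$.

Choose a small constant $r_0>0$, and then a much smaller constant $r_1>0$. In the coordinates (A.3), let $\mathcal E_t$ be the set of $(u_J,u_k)$ satisfying the following conditions.

- $\omega'u^0(t)\ge\|u^0(t)\|/2$.
- Both $a$ and $\omega'u_k-a$ lie between $\omega'u^0(t)/8$ and $\omega'u^0(t)/4$.
- If $d\ge2$, the $u_j^\perp$ are within $r_1^2$ of the vertices of a regular simplex of radius $r_1$ centered at zero in $\omega^\perp$, and the projection of $u_k$ on $\omega^\perp$ has norm at most $r_1^2$.

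Then $|\mathcal E_t|\asymp\varepsilon^2$. On this set, $|\det z_H|\asymp\varepsilon$, $\lambda_k(0)<0$ and $\lambda_k(\bar u(t))\ge2$.

Call a grid point $t\in\mathcal T_0$ *special* if, for some $(H,k)$, we have $(u_J,u_k)\in\mathcal E_t$, the event $O_{t,H}([r_0,2r_0]^p)$ occurs, and the neighbors are $\kappa$-generic apart from the determinant of $H$ itself. Here $\kappa$ and the neighbors are as in the proof of Theorem 1.

On $\Omega$, every special point produces a violation. Indeed, (A.2) with $\sigma=1$ gives

$$e(t+\Delta)\ge2\ell-w(t,0)-o(1)>0.$$

Both $0$ and $u_k$ are within $O(\varepsilon)$ of points of the hyperplane through $u_J$ whose barycentric coordinates are $1/d+O(r_1)$. The weights in $H$ equal $w(t,0)\{1+O(r_1)\}$. Solving (B.4) therefore gives $s_l^\dagger-s_l=o(1)$ and

$$s_j^\dagger=s_j+\frac{\ell/w(t,0)-1+s_k}{d}+O(r_1)+o(1)\in(0,1)\qquad(j\in J).$$

By Lemma B.3, the solution at $t+\Delta$ is $b^+$. Its intercept is smaller because $\lambda_k(0)<0$.

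**Step 3: special points occur.** Let $Y_B$ count the special points in the core of a block $B$ of the first partition. The $Y_B$ are independent given $\mathcal F$.

Since $N\delta\varepsilon^2\asymp N^{1/4}$, the U-statistic inequality shows that, outside a negligible event, $B$ contains $\asymp(N\delta)^p\varepsilon^2$ tuples in $\mathcal E_t$. Ignoring genericity, Lemma B.2 then gives each grid point in a core a conditional probability $\asymp\varepsilon^4\asymp1/N$ of being special. By (B.3) and Lemma B.5(3), genericity removes $o(1)$ points in expectation. There are $\asymp N$ grid points, so $\sum_BE(Y_B|\mathcal F)\ge C^{-1}-o_p(1)$.

On $\Omega$, two special points cannot be within $N^{a_2-1}$ of each other. If they were, genericity would force them to have the same basis. The first coordinate of (3) would then give $\ell\le pr_0w(t,0)+o(1)$, which is false for $r_0<1/p$.

Lemma B.2(3) now gives $\sum_BE\{Y_B(Y_B-1)|\mathcal F\}\le L\delta$. As in Step 5 of the previous proof,

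$$P\Big(\sum_BY_B=0\,\Big|\,\mathcal F\Big)=\exp\Big\{-\sum_BE(Y_B|\mathcal F)\Big\}+o_p(1)\le e^{-1/C}+o_p(1).\qquad∎$$

## Appendix B. Auxiliary Lemmas

Assumptions 1–4 are maintained. Write

$$G(t,b)=\sum_iv_i(t)\{t-1(y_i<z_i'b)\},\qquad\Sigma_t=\operatorname{diag}(1,\mu_2c(t)^2I_d).$$

The first lemma controls the solution and the effective centroid.

**Lemma B.1** *There is an event $\Omega$, whose complement has negligible probability, on which the following hold for all optimal pairs $(b,s)$ at $t\in\mathcal T$ and $(b^*,s^*)$ at $\tau\in\mathcal T$.*

1. *$\|b-b^0(t)\|\le CN^{-1/2}\log N$. For $r\le\delta$, at most $CNr+L$ observations have residual at most $r$ at $b$.*

2. *If $|\tau-t|\le\delta$, then*
$$b^*-b=(\tau-t)\{\iota/f_t+o(1)\}+O(L/N).$$
*Every ray from $b$ reaches, within distance $L/N$, an exact fit of an observation with positive weight at $t$ and nonzero residual at $b$.*

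3. *If $r$ and $\tau$ are within $N^{-3/4}$ of $t$, then*
$$D(r,s^*)=N\varrho_t\,z(\bar u(t))+O(LN^{3/8}),\qquad\varrho_t=1+O(LN^{-1/2}).$$
*Also, $\bar u(t)=\tilde u(r)+O(LN^{-5/8})$ and $\bar u(t)=u^0(t)+O(N^{-1/2}\log N)$.*

**Proof.** Each class of functions $\phi(u,U)$ used below is bounded and is indexed by a bounded finite-dimensional parameter. Its members are built from Lipschitz functions and from indicators whose boundaries sweep out measure $O(r)$ when the parameter moves by $r$. Each class is thus covered by $N^C$ brackets of $L^1$ width $1/N$. Bernstein's inequality and a union bound give, outside a negligible event,

$$\Big|\sum_i\phi(u_i,U_i)-E\sum_i\phi(u_i,U_i)\Big|\le C\log N\Big(N\int\phi^2\Big)^{1/2}+C\log^2N.\tag{B.1}$$

For part 1, we have $EG(t,b^0(t))=O(Nh_n^2)=O(\sqrt N)$. In any shrinking neighborhood of $b^0(t)$, the derivative of $EG$ in $b$ is $-N\{f_t\Sigma_t+o(1)\}$. By (B.1), $(b-b^0(t))'G(t,b)<0$ on a sphere of radius $CN^{-1/2}\log N$. Since $-G$ is a subgradient of the convex objective, all solutions lie inside this sphere. The count of small residuals also follows from (B.1).

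For part 2, let $\eta=b^*-b$. Both $G(t,b)$ and $G(\tau,b^*)$ are $O(1)$. At these arguments, the difference of the mean functions is

$$N(\tau-t)\{\iota+o(1)\}-N\{f_t\Sigma_t+o(1)\}\eta.$$

By (B.1), this is at most

$$C\log N\{N(\|\eta\|+|\tau-t|)\}^{1/2}+L\le o(N)(\|\eta\|+|\tau-t|)+L$$

in norm, and the expansion follows. Along a ray from $b$, $G(t,\cdot)$ stays $O(1)$ until a new observation of positive weight is fitted. The same calculation with $\tau=t$ bounds that distance by $L/N$.

For part 3, the vectors $s$ and $s^*$ differ in $O(N^{1/4})$ coordinates, by parts 1 and 2. Only $O(N^{1/4})$ design points lie within $CN^{-3/4}$ of the boundary of $c(t)\mathcal C$. For all the others, $\dot w_i$ is Lipschitz between $t$ and $r$. Hence

$$D(r,s^*)=D(t,s)+O(N^{1/4}),\qquad\tilde u(r)=\tilde u(t)+O(N^{-3/4}).$$

We have $s_i=1(U_i\le t)$ for all but $L\sqrt N$ indices. By (B.1), the first coordinate of $D(t,s)$ is therefore $N\varrho_t$, with $\varrho_t=1+O(LN^{-1/2})$. By (2), the remaining coordinates equal

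$$\sum_iw_i(t)u_i+\sum_i\chi_i(t)(t-s_i).$$

The function $K^\circ(u)u$ is odd, and integration by parts gives $\int K^\circ(u)uu'du=0$. It is thus orthogonal to all polynomials of degree at most two. Taylor expansion shows that, for $b\in\mathcal B(t)$,

$$\varphi_n(u)\{F_{Y|X}(z(u)'b\,|\,x+h_nu)-t\}$$

differs from such a polynomial by $O(LN^{-3/4})$. Together with (B.1), this gives $\sum_i\chi_i(t)\{s_i-1(U_i\le t)\}=O(LN^{1/4})$.

Finally, $N\{\tilde u(t)-\bar u(t)\}$ is a centered sum with $\int\phi^2=O(\delta)$, so it is $O(LN^{3/8})$. The last assertion follows from (B.1) and $E\tilde u(t)=u^0(t)+O(h_n^2)$. ∎

The next lemma gives the joint law of the basis and its dual variables. Put

$$\pi_{t,H}=\frac{\det(z_H)^2\prod_{k\in H}w_k(t)}{(N\delta)^p\det\Sigma_t}.$$

**Lemma B.2** *Outside an $\mathcal F$-measurable event of negligible probability, the following hold up to negligible additive errors. The levels lie in the core of $B$, and the index sets lie in $B$. The sets $\mathcal A\subset[0,1]^p$ are $\mathcal F$-measurable unions of boundedly many rectangles.*

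1. *$P(O_{t,H}(\mathcal A)|\mathcal F)=(1+o(1))\pi_{t,H}|\mathcal A|$. Except with negligible probability, exactly one event $O_{t,H}((0,1)^p)$ occurs and the solution at $t$ is unique.*

2. *Let $S$ be disjoint from $H$ and of bounded size. If we also require $|y_i-z_i'b_H|\le r_i$ for $i\in S$, where $r_i\le N^{-1/2}$, then the conditional probability is at most $C\pi_{t,H}|\mathcal A|\prod_{i\in S}(r_i/\delta)$.*

3. *For fixed $a_2>0$ and $t_2-t_1\ge N^{a_2-1}$,*
$$P\big(O_{t_1,H_1}(\mathcal A_1)\cap O_{t_2,H_2}(\mathcal A_2)\,\big|\,\mathcal F\big)\le L\,\pi_{t_1,H_1}|\mathcal A_1|\,\pi_{t_2,H_2}|\mathcal A_2|.$$

**Proof.** By Markov's inequality, we may assume that $P(\Omega^c|\mathcal F)$ is negligible. By (B.1), we may also assume that

$$\sum_{i\in B}w_i(t)z_iz_i'=N\delta\{\Sigma_t+o(1)\},\qquad\sum_{i\in B}v_i(t)v_i(t)'\ge C^{-1}N\delta I_p.$$

*A Cramér condition.* Put $R=N^{\log N}$. Outside a negligible event,

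$$\sum_{i\in B}\{1-\cos\zeta'v_i(t)\}\ge C^{-1}N\delta\min(1,\|\zeta\|^2)\qquad(\|\zeta\|\le R).\tag{B.2}$$

For small $\zeta$, this follows from the second matrix bound. For other $\zeta$, consider $u\mapsto w(t,u)\zeta'z(u)$. This function is $C\|\zeta\|$-Lipschitz, vanishes on $\partial\mathcal W$, and exceeds $\|\zeta\|/C$ in modulus on some ball of fixed radius. Integrating along parallel lines through that ball gives

$$\int_{\mathcal W}\big[1-\cos\{w(t,u)\zeta'z(u)\}\big]du\ge\frac1{C\|\zeta\|}\int_0^{\|\zeta\|/C}(1-\cos r)\,dr\ge C^{-1}.$$

Hoeffding's inequality gives (B.2) at a fixed $(t,\zeta)$ with failure probability at most $Ce^{-N\delta/C}$. A union bound over a net of mesh $R^{-2}$ makes it uniform.

*Smoothing.* For a bounded index set $S$, let $G_S$ be $G$ with the terms in $S$ omitted. Add to it an independent vector $\xi/R$. We choose $\xi$ with characteristic function supported in the unit ball and with $P(\|\xi\|>r)\le C/r$; a scaled product of Fejér densities has these properties. Let $p_S(\cdot\,;t,b)$ be the resulting conditional density.

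Given $\mathcal F$, and for fixed $b\in\mathcal B(t)$, the only random terms of $G$ are those in $B$. Their indicators are independent, with success probabilities between $1/(2\log N)$ and $1-1/(2\log N)$. By (B.2), the characteristic function of $G_S$ is bounded by $\exp\{-N\delta\min(1,\|\zeta\|^2)/L\}$ for $\|\zeta\|\le R$. Fourier inversion gives

$$p_S\le L(N\delta)^{-p/2},\qquad\|\nabla p_S\|\le L(N\delta)^{-(p+1)/2}.$$

Since $p_\emptyset$ is an average of bounded translates of $p_S$, for bounded $g$ we have

$$p_S(g;t,b)=p_\emptyset(0;t,b)+O\{L(N\delta)^{-(p+1)/2}\}.$$

Smoothing changes the probability of a convex set of bounded diameter by $O(R^{-1/2})$, which is negligible. To see this, enlarge and shrink the set by $R^{-1/2}$ and use the bound on $p_S$.

*Parts 1 and 2.* Let $\bar G(t,b)=E\{G(t,b)|\mathcal F\}$. The first matrix bound gives

$$\|\bar G(t,b)-\bar G(t,b^*)\|\ge C^{-1}N\|b-b^*\|\qquad\text{on }\mathcal B(t).$$

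Thus $\mathcal B_1(t)=\{b\in\mathcal B(t):\|\bar G(t,b)\|\le\sqrt{N\delta}\log N\}$ has volume at most $L(N\delta)^{p/2}N^{-p}$. For $b$ outside this set, the probability that $\|G_S(t,b)\|\le C$ is negligible, by Hoeffding's inequality.

Given $\mathcal F$, the vector $b_H$ is independent of the other observations and has density $(1+o(1))|\det z_H|(f_t/\delta)^p$ on $\mathcal B(t)$. Given $b_H=b$, condition (2) with $s_H\in\mathcal A$ places $G_H(t,b)$ in a union of bounded parallelepipeds. This union has volume $|\mathcal A||\det z_H|\prod_Hw_k(t)$. Integrating over $b$ yields, up to a negligible error,

$$P(O_{t,H}(\mathcal A)|\mathcal F)=(1+o(1))\{I_t+o(1)\}\pi_{t,H}|\mathcal A|,\qquad I_t=(Nf_t)^p\det\Sigma_t\int_{\mathcal B_1(t)}p_\emptyset(0;t,b)\,db.$$

The factor $I_t$ does not depend on $H$ or $\mathcal A$. On $\Omega$, the solution set has a vertex, so at least one event $O_{t,H}([0,1]^p)$ occurs. At most one event $O_{t,H}((0,1)^p)$ occurs, because it implies uniqueness by complementary slackness. The Cauchy–Binet formula gives $\sum_H\pi_{t,H}=1+o(1)$. Hence $I_t=1+o(1)$, which proves part 1.

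For part 2, condition also on $y_i$ for $i\in S$, and use $G_{H\cup S}$. This translates the parallelepipeds by a bounded vector. Each residual restriction has conditional probability at most $Cr_i/\delta$.

*Part 3.* Put $\Delta_1=t_2-t_1$. By Lemma B.1(2), we may restrict the two fits to satisfy

$$C^{-1}\Delta_1\le z(u)'(b_2-b_1)\le C\Delta_1\qquad(u\in\mathcal W).$$

In particular, $H_1$ and $H_2$ are disjoint. Let $S=H_1\cup H_2$. Each remaining observation in $B$ lies below both fits, between them, or above both. These outcomes have probabilities at least $1/L$, $\Delta_1/(C\delta)$ and $1/L$.

For a discrete variable with probabilities $p_a$ and phases $\phi_a$, the squared modulus of the characteristic function is $1-2\sum_{a<b}p_ap_b\{1-\cos(\phi_a-\phi_b)\}$. By (B.2), the joint characteristic function of $G_S(t_1,b_1)$ and $G_S(t_2,b_2)$ is therefore bounded, for $\|\zeta_1\|,\|\zeta_2\|\le R$, by

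$$\exp\left[-\frac{N\Delta_1}{L}\sum_{j=1}^2\min(1,\|\zeta_j\|^2)-\frac1L\sum_{i\in B\setminus S}\Big(1-\cos\{\zeta_1'v_i(t_1)+\zeta_2'v_i(t_2)\}\Big)\right].$$

Its integral outside a small fixed ball is negligible, since $N\Delta_1\ge N^{a_2}$. Inside that ball, the last sum dominates a nonnegative quadratic form whose Hessian in $\zeta_1$ is at least $C^{-1}N\delta I_p$. Integrating first in $\zeta_1$ and then in $\zeta_2$ bounds the smoothed joint density by

$$L(N\delta)^{-p/2}(N\Delta_1)^{-p/2}.$$

The difference $G_S(t_2,b_2)-G_S(t_1,b_1)$ has conditional variance $O(N\Delta_1)$. By Bernstein's inequality, we need only integrate over $b_1\in\mathcal B_1(t_1)$ and $\|\bar G(t_2,b_2)-\bar G(t_1,b_1)\|\le\sqrt{N\Delta_1}\log N$. This region has volume at most

$$L(N\delta)^{p/2}(N\Delta_1)^{p/2}N^{-2p}.$$

Multiplying these two bounds by the densities of $b_{H_1},b_{H_2}$ and by the volumes of the parallelepipeds proves part 3. ∎

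We use part 2 mostly in an averaged form. Suppose $|\mathcal A_H|\prod_Hw_k(t)\le\bar a(u_H)$ for a deterministic function $\bar a$, and restrict $(u_H,u_S)$ to a deterministic set $\mathcal E$. Block memberships are independent of the design. Hence the expected number of pairs $(H,S)$, with $|S|$ fixed, that satisfy the requirements of part 2 is at most

$$C\prod_{i\in S}(Nr_i)\int_{\mathcal E}\det(z_H)^2\,\bar a(u_H)\,du_H\,du_S,\tag{B.3}$$

up to a negligible error.

The next lemma describes one pivot. Call a set of observations *$\kappa$-generic* at $t$ if any $p$ of them have design determinant at least $\kappa$ in modulus, and each design point is at distance at least $\kappa$ from the boundary of $c(t)\mathcal C$.

**Lemma B.3** *Let $(b_H,s)$ be optimal at $t$, with no zero residuals outside $H$. Suppose the weights in $H$ are positive at $\tau$.*

1. *If $s_H(\tau)\in(0,1)^p$, then $b_H$ is the unique solution at $\tau$.*

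2. *Fix $k\in H$ and $\sigma\in\{0,1\}$. Move $b_H$ in the direction $\eta$ defined by $z(u)'\eta=(2\sigma-1)\lambda_k(u)$, and suppose that $l$ is the first new observation with $w_l(\tau)>0$ to be fitted. Call that fit $b^+$, and define $s^\dagger$ on $J\cup\{l\}$ by*
$$\sum_{i\in J\cup\{l\}}v_i(\tau)(s_i^\dagger-s_i)=\int_t^\tau D(r,s)\,dr-v_k(\tau)(\sigma-s_k).\tag{B.4}$$
*Suppose $s_J^\dagger\in(0,1)^d$ and $|s_l^\dagger-s_l|<1$. If $(2\sigma-1)e(\tau)>0$, then $b^+$ is the unique solution at $\tau$. If $e(\tau)=0$, the solutions form the segment $[b_H,b^+]$.*

3. *Let $\kappa$ be a fixed negative power of $N$ and let $a_2>0$ be fixed. On $\Omega$, suppose that the observations with residual at most $N^{a_2-1}$ are $\kappa$-generic and that $|\tau-t|\le\kappa^2$. Then $l$ exists, is among these observations, and does not depend on $\tau$; this uses only the condition on the distance to the boundary. The conditions on $s^\dagger$ hold whenever $|e(\tau)|\le\kappa^{q+3}$ and $s_J(\tau)\in[\kappa/2,1-\kappa/2]^d$.*

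**Proof.** Replacing $s_H$ by $s_H(\tau)$ gives an optimal pair at $\tau$, by (A.1). Complementary slackness then gives part 1.

For part 2, subtract (A.1) from (B.4):

$$\sum_{j\in J}v_j(\tau)\{s_j^\dagger-s_j(\tau)\}+v_l(\tau)(s_l^\dagger-s_l)=e(\tau)z_k.\tag{B.5}$$

Multiplying by $\eta$ gives $w_l(\tau)(s_l^\dagger-s_l)z_l'\eta=(2\sigma-1)e(\tau)$. Now $s_l=0$ if $z_l'\eta>0$, and $s_l=1$ if $z_l'\eta<0$. So $s_l^\dagger\in(0,1)$ when the right side is positive. Give index $k$ the value $\sigma$, and leave the other positive-weight coordinates unchanged. The resulting dual vector certifies $b^+$ as the unique solution. When $e(\tau)=0$, the fits compatible with this dual vector are exactly those in the segment.

For part 3, the weight of each listed observation either vanishes at both $t$ and $\tau$, or is at least $\kappa^q/C$ at both. The claims about $l$ follow from Lemma B.1(2). Solving (B.5) shows that each dual increment on its left side is $O(|e(\tau)|\kappa^{-q-1})=O(\kappa^2)$. ∎

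The next lemma reduces the continuum of levels to a fine grid.

**Lemma B.4** *There is a constant $A>2$ with the following property. For any deterministic grid spanning $\mathcal T$ with spacings $\Delta_0\asymp N^{-A}$, with probability tending to one, the solution is unique at every grid point. In each cell $[t,t+\Delta_0]$, it is either constant or makes a single pivot from $b_H$ to $b^+$. If index $k$ leaves the basis, then*

$$g_k|\det z_H|\le2N\Delta_0|\psi_J(\bar u(t))|,$$

*and the intercept change has the sign of $\psi_J(0)\psi_J(\bar u(t))$.*

**Proof.** Uniqueness at the grid points follows from Lemma B.2. Let $\kappa_0=N^{-a_0}$ with $a_0=p+2$. By Lemma B.5(1) and a union bound, with probability tending to one every $p$-subset of the observations has determinant at least $\kappa_0$ in modulus.

Call a cell *active* if $g_k|\det z_H|\le C_1N\Delta_0$ for some $k$, where $C_1$ is a large constant. In an inactive cell, (A.1) keeps $s_H(\tau)$ in $(0,1)^p$, so the solution is constant.

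Consider the active cells in which either another $s_j$ is within $\kappa_0$ of $\{0,1\}$, or an observation with residual at most $N^{-3/4}$ is within $\kappa_0$ of the boundary of $c(t)\mathcal C$. By (B.3), their expected number is $O(N^{5/4}\kappa_0)=o(1)$.

In every other active cell, let $\sigma$ be the endpoint nearest to $s_k$. Then

$$|e(\tau)|\le CN\Delta_0/\kappa_0,\qquad s_j(\tau)-s_j=O(N\Delta_0\kappa_0^{-q-1})\quad(j\in J).$$

For $A$ large, Lemma B.3 applies throughout the cell. The solution is $b_H$, $b^+$ or the segment between them, according to the sign of $e(\tau)$.

If $|\psi_J(\bar u(t))|>N^{-9/16}$, then (A.2) makes $e$ strictly monotone, and all the assertions follow. Otherwise $|\psi_J(u^0(t))|\le LN^{-1/2}$, and $e$ can vanish only if $g_k|\det z_H|\le2N\Delta_0N^{-9/16}$. By (B.3) and Lemma B.5(1), the expected number of such cells is at most

$$LN\cdot N^{-9/16}\cdot N^{-1/2}=o(1).\qquad∎$$

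The last lemma is purely geometric.

**Lemma B.5** *Consider configurations in $\mathcal W$ consisting of $u_J$ and at most $p+1$ further points. There is $\beta\in(0,1]$ such that the following hold.*

1. *For any $u^*\in\mathcal W$ and $r>0$, the set $\{|\psi_J(u^*)|\le r\}$ has measure at most $Cr$.*

2. *Let $r\le\kappa^2\le1$. Within $\{|\psi_J(0)|\le r\}$, the configurations that are not $\kappa$-generic, or that have $|\psi_{J^*}(0)|<\kappa$ for a $d$-subset $J^*\ne J$, have measure at most $Cr\kappa^\beta$.*

3. *Suppose in addition that one further point $u_k$ is within $r$ of the hyperplane through $u_J$. The configurations in which genericity fails for a reason other than $\det z_{J\cup\{k\}}$ have measure at most $Cr^2\kappa^\beta$.*

**Proof.** In (A.3), the restriction $|\psi_J(0)|\le r$ reads $\Upsilon a\le r$. Integrating $\Upsilon\,da$ over this range gives at most $r$. Translating the origin to $u^*$ proves part 1.

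For the other parts we use the following fact. If $P$ is a nonzero polynomial of degree at most $k$, then the part of a fixed ball on which $|P|\le\kappa$ has measure $O(\kappa^{1/k})$ (Carbery and Wright, 2001).

Fix $\omega$. Applying this fact to $\Upsilon^2$ disposes of the configurations with $\Upsilon<\kappa$. For the rest, $a\le r/\kappa\le\kappa$. Replacing $u_J$ by $u_J^\perp$ then changes each determinant and each distance by $O(\kappa)$.

After this replacement, every determinant in part 2 is a nonzero polynomial in $u_J^\perp$ and the further points. Indeed, a $p$-subset has at most $d$ points confined to $\omega^\perp$, and a $d$-subset $J^*\ne J$ has at most $d-1$. Their sublevel sets have measure $O(\kappa^\beta)$, uniformly in $\omega$ by rotation invariance.

Since zero is interior to $\mathcal C$, the points within $O(\kappa)$ of the boundary of $c(t)\mathcal C$ lie between two dilates of that set, with ratios $1\pm C\kappa$. This shell and its sections through the origin have measure $O(\kappa)$. Integrating over $a$ and $\omega$ proves part 2.

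For part 3, project $u_k$ onto $\omega^\perp$ as well. Its normal coordinate contributes a factor $2r$. Every $p$-subset other than $J\cup\{k\}$ still has at most $d$ confined points, so the same argument applies. ∎
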